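# A limit on what averaging trees can buy: sharp saturation rates for honest axis-aligned and oblique forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging randomized trees can improve their rate of convergence, but the known guarantees stop improving once the regression function has two derivatives. We ask whether better splits, including oblique ones, can remove this ceiling. For honest forests whose partitions are chosen independently of the sample being averaged, they cannot. Every such forest with axis-aligned splits has squared error $\Omega(n^{-4/(d+4)})$ on each smooth function whose $d$ partial derivatives are nonzero at some point. With oblique splits, the bound is $\Omega(n^{-8/(d+9)})$ on each function that has a positively curved piece of level set. The bounds allow any number of trees and any splitting rule, even one that knows the regression function, and we construct forests attaining both exponents. Slightly weaker bounds hold when one tree splits on data that another tree averages. The proofs show that averaging can at most square the approximation error of the trees, and control the variance through a rate-distortion inequality for the forest kernel.

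## 1 Introduction

A random forest averages the predictions of many regression trees (Breiman, 2001). Two variants are of particular interest. *Oblique* trees split along arbitrary hyperplanes, so that their leaves can follow the shape of the regression function. *Honest* trees choose their splits and compute their leaf averages on different observations, and are the basis of much forest-based causal inference (Athey and Imbens, 2016; Wager and Athey, 2018).

Averaging does more than stabilize a tree. In several models of purely random partitions, Arlot and Genuer (2014) found that, away from the boundary, the approximation error of a forest is about the square of that of one tree. Mourtada et al. (2020) proved that Mondrian forests attain the rate $n^{-4/(d+4)}$ for twice differentiable functions in the interior of the cube, and O'Reilly and Tran (2024) extended this to oblique tessellations. Faster rates for smoother functions have been obtained by combining forests with signed weights (Cattaneo et al., 2023).

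These results leave open how well an ordinary forest could do if its splits were adapted to the regression function. There are reasons for optimism. Suitable oblique forests adapt to ridge structure (O'Reilly, 2024), and under additional assumptions oblique trees have guarantees comparable to those of neural networks (Cattaneo et al., 2024). Minimax theory cannot decide the matter, since it places no nonparametric limit on estimating a fixed linear or quadratic function.

### 1.1 Main contributions

We determine the rates at which honest trees and forests *saturate*, meaning that neither more smoothness nor better splits can improve them. When the partitions are independent of the sample being averaged, the rates are as follows.

| | One tree | Forest |
|---|---|---|
| Axis-aligned splits | $n^{-2/(d+2)}$ | $n^{-4/(d+4)}$ |
| Oblique splits | $n^{-4/(d+5)}$ | $n^{-8/(d+9)}$ |

The lower bounds hold for each individual function satisfying a local nondegeneracy condition. They cover purely random forests, forests grown by CART on held-out data, and forests designed by an oracle. All four rates are exact, for example, for $f(x)=x_1+x_2^2+\dots+x_d^2$ with independent $\mathrm{Beta}(5,5)$ covariates.

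The upper left entry is due to Tan et al. (2022) for additive models. The approximation rate underlying the lower left entry is due to Davydov (2012). To our knowledge, both forest lower bounds and the oblique forest upper bound are new.

We also treat subsampled honest forests, in which an observation may guide the splits of one tree and enter the averages of another. Here we obtain the lower bounds $n^{-4/(d+2)}$ and $n^{-8/(d+5)}$. The rates in the table are recovered when the splitting subsamples are small enough.

### 1.2 Other related work

Lin and Jeon (2006) bounded the variance of nonadaptive forests from below in terms of their leaf size. Klusowski (2021) analyzed centered forests sharply. O'Reilly (2024) proved that single axis-aligned Mondrian trees are suboptimal for ridge functions, and our results extend this conclusion to all honest axis-aligned forests.

We use the technique of Tan et al. (2022) of treating a partition as a lossy code and trading its rate against its distortion. Their rate is measured by the number of leaves, which is unbounded for a forest. We replace it by a norm of the forest kernel, an object related to those studied by Scornet (2016). Our constructions build on averaged shifted histograms (Scott, 1985) and on Davydov's use of thin cells orthogonal to the gradient.

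## 2 Preliminaries

We observe $n$ independent samples $(x^{(i)},y^{(i)})$ from the model
$$
y=f(x)+\epsilon,\qquad \mathbb E\{\epsilon\mid x\}=0,\qquad \mathbb E\{\epsilon^2\mid x\}=\sigma^2>0 .
$$
The function $f$ is bounded, and $x$ has a distribution $\nu$ with bounded density $p$ on $[0,1]^d$. Inner products and norms of functions are taken in $L^2(\nu)$. The *risk* of an estimator is $\mathcal R(\hat f)=\mathbb E\|\hat f-f\|^2$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $f,\nu,\sigma,d$, but never on $n$ or on the forest.

A *partition* $\mathfrak p$ divides the cube into finitely many convex *cells*. It is *axis-aligned* if every cell is a product of intervals. We ignore cells of probability zero, and write $\bar f_C$ and $v_C$ for the mean and variance of $f(x)$ given $x\in C$.

An *honest tree* has two disjoint index sets $I,J\subset\{1,\dots,n\}$. Its partition is an arbitrary measurable function of the samples in $J$. Its prediction at $x$ is the average response of those samples in $I$ that lie in the cell of $x$. As is customary, it predicts zero if there are none. Any other constant default can be treated by shifting $f$.

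An *honest forest* is a convex combination $\hat f=\sum_t w_tT_t$ of honest trees, with nonrandom weights and index sets. We write
$$
a=\max_t|I_t|,\qquad b=\max_t|J_t| .
$$
Everything in this definition may depend on $f$, $\nu$ and $n$. Our lower bounds are uniform, so they also hold conditionally on any auxiliary randomness. In particular, a forest grown on a separate sample of any size has $b=0$. Infinite forests are covered by replacing the sum with an integral.

We use one condition for each type of split. In both, $U$ is an open ball in the cube on which $p$ is bounded away from zero.

**Condition $A_s$.** The function $f$ is $C^1$ on $U$, and there is a set $S$ of $s\ge1$ coordinates such that $\partial_jf\ne0$ at the center of $U$ for all $j\in S$.

**Condition $O_m$.** We have $f(x)=g(Wx)$, where $W\in\mathbb R^{m\times d}$ has orthonormal rows and $g$ is $C^2$ on $WU$. At the center of $WU$, the gradient of $g$ is nonzero, and the Hessian of $g$ is positive or negative definite on the orthogonal complement of the gradient.

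## 3 A bias-variance risk bound for honest forests

For a tree with partition $\mathfrak p$, let $e_C=(1-\nu(C))^{|I|}$ be the probability that the cell $C$ is empty. Define
$$
K_{\mathfrak p}(x,x')=\sum_{C\in\mathfrak p}\frac{1-e_C}{\nu(C)}\,\mathbf 1\{x,x'\in C\},
\qquad
D_{\mathfrak p}=\sum_{C\in\mathfrak p}\nu(C)\big(v_C+e_C\bar f_C^{\,2}\big).
$$
The *kernel* and the *distortion* of a forest are
$$
K=\sum_tw_t\,\mathbb EK_{\mathfrak p_t},\qquad D=\sum_tw_t\,\mathbb ED_{\mathfrak p_t}.
$$
We let kernels act as integral operators with respect to $\nu$, and write $\|K\|$ for the norm in $L^2(\nu\otimes\nu)$. Since $0\le K\le a$ and $\iint K\,d\nu\,d\nu\le1$, we have
$$
\|K\|^2\le a. \tag{1}
$$

**Theorem 3.1 (Bias and variance of an honest forest).** *If $\|f\|>0$, every honest forest satisfies*
$$
\|\mathbb E\hat f-f\|^2\ge\frac{D^2}{\|f\|^2}, \tag{2}
$$
$$
\mathbb E\|\hat f-\mathbb E\hat f\|^2\ge\frac1n\Big(\sigma\|K\|-\sqrt{bD}\Big)_+^2 . \tag{3}
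$$
*A single honest tree also satisfies $\mathcal R(\hat f)\ge D$.*

Apart from the contribution of empty cells, $D$ is the average approximation error of the trees. Inequality (2) therefore says that the squaring observed by Arlot and Genuer is the most that averaging can achieve. The reason is that a leaf average is an orthogonal projection. The bias of every tree has a component along $-f$, and these components cannot cancel.

Inequality (3) says that a concentrated kernel is noisy. The term $\sqrt{bD}$ limits how much of this noise the trees can offset by adapting their splits to one another's responses. The proof is in Appendix A.

## 4 A rate-distortion bound for forest kernels

We now show that a small distortion forces a concentrated kernel. The geometry of the splits enters only through the following lemma, which is proved in Appendix B.

**Lemma 4.1 (Variance and cell shape).** *Under either condition, there is a ball $U'\subset U$ on which $|f|$ is bounded away from zero, and for which the following holds. Let $C$ be a cell meeting $U'$, and draw $x,x'$ independently from $\nu$ conditioned on $C$.*

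*(i) Under $A_s$, if $C$ is axis-aligned, then $\mathbb E|x_S-x'_S|^2\lesssim v_C$.*

*(ii) Under $O_m$, we have $\mathbb E|W(x-x')|^2\lesssim\sqrt{v_C}$. Moreover, some directional derivative of $g$ is bounded away from zero on a neighborhood of the closure of $WU'$.*

To treat the two cases together, set
$$
\kappa=\begin{cases}s/2&\text{for axis-aligned forests under }A_s,\\ (m+1)/4&\text{for arbitrary forests under }O_m.\end{cases}
$$

**Lemma 4.2 (Rate-distortion bound).** *There is a constant $D_0>0$ such that every honest forest with $D\le D_0$ satisfies $\|K\|^2D^{\kappa}\gtrsim1$.*

*Proof.* Choose a tree according to the weights $w_t$, and generate its partition. Draw $x\sim\nu$, let $C$ be its cell, and draw $x'$ from $\nu$ conditioned on $C$. Finally, discard the pair with probability $e_C$. The probability of keeping a pair that lies in a set $N$ is $\iint_NK\,d\nu\,d\nu$.

Since $|f|$ is bounded below on $U'$,
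$$
\mathbb P\{x\in U',\text{ pair discarded}\}\lesssim\mathbb E\{e_Cf(x)^2\}\le D .
$$
We take $D_0$ small enough that this probability is at most $\nu(U')/4$.

In the axis-aligned case, let
$$
N=\{(x,x'):x\in U',\ |x_S-x_S'|^2\le MD\},
$$
where $M$ is a large constant. Lemma 4.1 gives $\mathbb E\{\mathbf 1_{U'}(x)\,|x_S-x'_S|^2\}\lesssim D$. Since $p$ is bounded, $(\nu\otimes\nu)(N)\lesssim D^{s/2}$.

In the oblique case, let
$$
N=\{(x,x'):x\in U',\ |W(x-x')|^2\le M\sqrt D,\ (f(x)-f(x'))^2\le MD\}.
$$
Lemma 4.1 and Jensen's inequality give $\mathbb E\{\mathbf 1_{U'}(x)\,|W(x-x')|^2\}\lesssim\sqrt D$. We also have $\mathbb E(f(x)-f(x'))^2\le2D$.

To bound the measure of this set, fix $x\in U'$. The point $Wx'$ is confined to a ball of radius $O(D^{1/4})$. For small $D_0$, a directional derivative of $g$ is bounded away from zero on this ball. On each line in that direction, the constraint on $f$ then leaves a set of length $O(D^{1/2})$. Hence
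$$
(\nu\otimes\nu)(N)\lesssim D^{(m-1)/4}D^{1/2}=D^{\kappa}.
$$

In both cases, Markov's inequality gives $\mathbb P\{x\in U',(x,x')\notin N\}\le\nu(U')/4$ when $M$ is large enough. We fix $M$ before $D_0$. The Cauchy–Schwarz inequality now yields
$$
\frac{\nu(U')}2\le\iint_NK\,d\nu\,d\nu\le\|K\|\,(\nu\otimes\nu)(N)^{1/2}\lesssim\|K\|D^{\kappa/2}.\qquad\square
$$

When no pairs are discarded, $\log\|K\|^2$ is the order-two Rényi divergence of the law of $(x,x')$ from the product of its marginals. It measures how much a random leaf neighbor reveals about $x$ when the identity of the tree is hidden. The lemma shows that adding trees cannot make this rate small.

## 5 Results for smooth regression functions

**Theorem 5.1 (Lower bounds for honest forests).** *Under $A_s$, every axis-aligned honest forest satisfies*
$$
\mathcal R(\hat f)\gtrsim\min\big\{n^{-4/(s+4)},\ b^{-4/(s+2)}\big\}. \tag{4}
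$$
*Under $O_m$, every honest forest satisfies*
$$
\mathcal R(\hat f)\gtrsim\min\big\{n^{-8/(m+9)},\ b^{-8/(m+5)}\big\}. \tag{5}
$$
*The second term in each minimum is omitted when $b=0$. In both settings, $\|\mathbb E\hat f-f\|^2\gtrsim a^{-2/\kappa}$ for $a\ge 1$, and a single honest tree has risk $\gtrsim n^{-1/(\kappa+1)}$.*

*Proof.* If $D>D_0$, then (2) bounds the squared bias below by a constant. Assume that $D\le D_0$, so that $\|K\|^2\gtrsim D^{-\kappa}$.

If $bD>\sigma^2\|K\|^2/4$, then $D^{\kappa+1}\gtrsim1/b$, and (2) gives $\mathcal R(\hat f)\gtrsim b^{-2/(\kappa+1)}$. Otherwise, (2) and (3) give
$$
\mathcal R(\hat f)\gtrsim D^2+\frac{D^{-\kappa}}n\gtrsim n^{-2/(\kappa+2)} .
$$
Substituting the two values of $\kappa$ proves (4) and (5).

By (1) we have $D\gtrsim a^{-1/\kappa}$, and (2) gives the bound on the bias.

For a single tree, condition on its splitting sample, so that $b=0$. Its risk is then at least $\max\{D,\sigma^2\|K\|^2/n\}$, which is $\gtrsim n^{-1/(\kappa+1)}$. $\square$

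We next show that the exponents in $n$ are attained. Let $r(x)$ be the distance from $x$ to the boundary of the cube. Call $p$ *tapered* if it is positive and $C^2$ on the open cube, with
$$
p\lesssim r^4,\qquad|\nabla\log p|\lesssim r^{-1},\qquad|\nabla^2\log p|\lesssim r^{-2}.
$$
A product of $\mathrm{Beta}(5,5)$ densities is an example.

**Proposition 5.2 (Upper bound for axis-aligned forests).** *Let $f\in C^2([0,1]^d)$, and let $p$ be uniform or tapered. There is an axis-aligned honest forest with $b=0$, whose partitions do not depend on $f$, with risk $O(n^{-4/(d+4)})$. There is a single such tree with risk $O(n^{-2/(d+2)})$.*

**Proposition 5.3 (Upper bound for oblique forests).** *Let $f\in C^\infty(\mathbb R^d)$ satisfy $\inf\partial_1f>0$, and let $p$ be tapered. There is an honest forest with $b=0$, whose partitions depend on $f$ and consist of recursive hyperplane splits, with risk $O(n^{-8/(d+9)})$. There is a single such tree with risk $O(n^{-4/(d+5)})$.*

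Both proofs are in Appendix C. The function $x_1+x_2^2+\dots+x_d^2$ satisfies $A_d$, $O_d$ and the hypotheses of both propositions, which establishes the table in Section 1.1. The forest rates remain exact whenever $b\le n^{(\kappa+1)/(\kappa+2)}$, since the first term then attains the minimum in (4) and (5).

Theorem 5.1 has several consequences. For the first two, suppose that $p$ is continuous and positive on the open cube.

First, a nonconstant $C^1$ ridge function $g(w^Tx)$ satisfies $A_s$, where $s$ is the number of nonzero entries of $w$. Axis-aligned honest forests therefore pay for all $s$ coordinates, although the function varies in only one direction.

Second, oblique splits do not let honest forests match neural networks. The network $\sum_kc_k\log(1+e^{w_k^Tx})$ has a positive definite Hessian when the $c_k$ are positive and the $w_k$ span $\mathbb R^d$. It satisfies $O_d$, so every honest forest has risk $\gtrsim n^{-8/(d+5)}$ on this fixed parametric function.

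Third, a standard sufficient condition in double machine learning is that each nuisance function be estimated with squared error $o(n^{-1/2})$ (Chernozhukov et al., 2018). Forests with $b=0$ cannot attain this risk once $s\ge4$ with axis-aligned splits, or $m\ge7$ with oblique splits. For arbitrary $b$, the thresholds are $s\ge6$ and $m\ge11$.

Finally, confidence intervals based on the variance of a forest require its bias to be negligible. This forces large subsamples, whatever the splitting rule.

**Corollary 5.4 (Necessary subsample size).** *In either setting of Theorem 5.1, let $\hat f$ average one splitting rule over all disjoint $I,J$ of sizes $a\ge1$ and $b$. If $a+b=o(n^{\kappa/(\kappa+2)})$, then the ratio of its integrated squared bias to its integrated variance tends to infinity.*

*Proof.* At each $x$, the forest is a U-statistic of order $k=a+b$, whose kernel has second moment at most $\sigma^2+\|f\|_\infty^2$. The variance of a U-statistic is at most $k/n$ times that of its kernel (Hoeffding, 1948). The squared bias is $\gtrsim k^{-2/\kappa}$, so the ratio is $\gtrsim n/k^{1+2/\kappa}$. $\square$

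## 6 Discussion

Averaging and oblique splitting each roughly double the exponent of an honest tree in high dimensions. The two gains compound, but the curse of dimensionality remains. Inequality (2) also indicates what must change for a forest to do better. It relies on nonnegative tree weights and on constant predictions within leaves. Debiased forests give up the first property, and local linear forests (Friedberg et al., 2020) give up the second.

Our results have three limitations. We do not know whether the terms involving $b$ in (4) and (5) are sharp, so a gap remains for forests with very large splitting subsamples. The oblique upper bound is proved only for tapered designs and functions that increase in one coordinate, and we have not determined the rate for functions whose level sets are all saddle-shaped. Lastly, our notion of honesty keeps both the covariates and the responses in $I$ away from the splitting rule. It therefore excludes Breiman's original forest, and the variants of Wager and Athey (2018) whose splits inspect those covariates.

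## A Proof of Theorem 3.1

Consider one tree $T$, and condition on the samples in $J$. Let $\psi$ be a bounded function. Take the average of $\psi(x^{(i)})$ over those $i\in I$ that fall in the cell of $x$, interpreted as zero if there are none. Its conditional mean is $(K_{\mathfrak p}\psi)(x)$. In particular, the conditional mean of $T$ is $K_{\mathfrak p}f$, and so $\mathbb E\hat f=Kf$.

On a cell $C$, the function $K_{\mathfrak p}f$ equals $(1-e_C)\bar f_C$. Therefore
$$
\langle f,f-K_{\mathfrak p}f\rangle=D_{\mathfrak p},\qquad
\|f-K_{\mathfrak p}f\|^2=\sum_C\nu(C)\big(v_C+e_C^2\bar f_C^{\,2}\big)\le D_{\mathfrak p}. \tag{6}
$$
Averaging the first identity gives $D=\langle f,f-\mathbb E\hat f\rangle$, and (2) follows from Cauchy–Schwarz.

For the variance, define $Z_H=\sum_{i\in H}\epsilon^{(i)}\psi(x^{(i)})$ for any index set $H$. This variable has mean zero and variance $|H|\sigma^2\|\psi\|^2$. The averaging weights of $T$ do not depend on the noise in $I$, so
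$$
\mathbb E\{T(x)Z_I\}=\sigma^2\,\mathbb E(K_{\mathfrak p}\psi)(x).
$$
Conditioning on the samples in $J$ and using $\mathbb EZ_J=0$, we get
$$
\mathbb E\{T(x)Z_J\}=\mathbb E\{(K_{\mathfrak p}f-f)(x)\,Z_J\}
\ge-\sigma\sqrt b\,\|\psi\|\,\big(\mathbb E(K_{\mathfrak p}f-f)(x)^2\big)^{1/2}.
$$
The remaining samples are independent of $T$.

Put $\delta(x)^2=\sum_tw_t\,\mathbb E(K_{\mathfrak p_t}f-f)(x)^2$, so that $\|\delta\|^2\le D$ by (6). Summing over the trees and applying Jensen's inequality gives
$$
\mathbb E\{\hat f(x)Z_{\{1,\dots,n\}}\}\ge\sigma^2(K\psi)(x)-\sigma\sqrt b\,\|\psi\|\,\delta(x).
$$
The left side is at most $\sigma\|\psi\|\sqrt{n\operatorname{Var}\hat f(x)}$. Choosing $\psi=K(x,\cdot)$, for which $(K\psi)(x)=\|\psi\|^2$, we obtain
$$
\sigma\|K(x,\cdot)\|\le\sqrt{n\operatorname{Var}\hat f(x)}+\sqrt b\,\delta(x).
$$
Taking norms in $x$ and using the triangle inequality proves (3).

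Finally, a single tree is constant on each cell $C$. Its mean squared error there is at least $v_C$, and equals $v_C+\bar f_C^{\,2}$ when the cell is empty. Its risk is therefore at least $D$. $\square$

## B Proof of Lemma 4.1

The inequalities in both conditions persist near the center of $U$, and $f$ is not identically zero there. We may therefore replace $U$ by a smaller ball on which $|f|$ is bounded away from zero.

Under $A_s$, we also arrange that $|\partial_jf|\ge\beta>0$ on $U$ for $j\in S$.

Under $O_m$, we arrange that a directional derivative of $g$ is bounded away from zero on $WU$. The Hessian of $e^{\lambda g}$ is
$$
e^{\lambda g}\big(\lambda\nabla^2g+\lambda^2\nabla g\nabla g^T\big).
$$
This is positive definite at the center of $WU$ when $\lambda$ has the appropriate sign and $|\lambda|$ is large. Shrinking $U$ once more, we may assume that $e^{\lambda g}$ is strongly convex on $WU$.

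Let $\rho$ be the radius of $U$, and let $U'$ be the concentric ball of radius $\rho/2$. Given $x_*\in C\cap U'$, set
$$
\theta=\frac{\rho}{2\sqrt d},\qquad C^\circ=x_*+\theta(C-x_*).
$$
By convexity, $C^\circ\subset C\cap U$. Its volume is $\theta^d$ times that of $C$, so $\nu(C)$ is comparable to both volumes. It follows that
$$
\mathrm{Unif}(C^\circ)\lesssim\nu(\cdot\mid C)\lesssim\mathrm{Unif}(C)
$$
as measures. Let $z,z'$ be independent and uniform on $C^\circ$. For any matrix $B$, these comparisons give
$$
\operatorname{Var}f(z)\lesssim v_C,\qquad\mathbb E|B(x-x')|^2\lesssim\mathbb E|B(z-z')|^2 . \tag{7}
$$

*Part (i).* The set $C^\circ$ is a box, so the coordinates of $z$ are independent. Bessel's inequality gives
$$
\operatorname{Var}f(z)\ge\sum_{j\in S}\operatorname{Var}\mathbb E\{f(z)\mid z_j\}.
$$
Each $\partial_jf$ with $j\in S$ has constant sign on $U$. The conditional mean above therefore has derivative at least $\beta$ in absolute value, and variance at least $\beta^2\operatorname{Var}z_j$. Hence $\mathbb E|z_S-z_S'|^2\le2\beta^{-2}\operatorname{Var}f(z)$, and (7) completes the proof.

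*Part (ii).* Let $G=e^{\lambda f}$ and $\bar z=(z+z')/2$. Strong convexity gives
$$
|W(z-z')|^2\lesssim G(z)+G(z')-2G(\bar z).
$$
Given $z'$, the point $\bar z$ is uniform on a half-scale copy of $C^\circ$ contained in $C^\circ$. Its density is thus at most $2^d$ times that of $z$. Taking expectations, we find
$$
\mathbb E|W(z-z')|^2\lesssim\mathbb E|G(\bar z)-\mathbb EG(z)|
\le2^d\sqrt{\operatorname{Var}G(z)}\lesssim\sqrt{\operatorname{Var}f(z)} .
$$
The last step holds because $t\mapsto e^{\lambda t}$ is Lipschitz on the range of $f$. Again (7) completes the proof. $\square$

## C Proofs of the upper bounds

Let $P_{\mathfrak p}f$ be the function equal to $\bar f_C$ on each cell $C\in\mathfrak p$.

**Lemma C.1 (Risk of a random partition).** *Let $\mathfrak p$ be a random partition, independent of the data, with at most $L$ cells. A tree using $\mathfrak p$ and all $n$ samples has risk*
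$$
\lesssim\mathbb E\|f-P_{\mathfrak p}f\|^2+L/n .
$$
*The average of $n$ such trees with independent partitions has risk*
$$
\lesssim\|f-\mathbb EP_{\mathfrak p}f\|^2+L/n .
$$

*Proof.* The number $N$ of samples in a cell $C$ is binomial. Hence $\mathbb E\{N^{-1}\mathbf 1_{N>0}\}\le2/(n\nu(C))$ and $\mathbb P\{N=0\}\le1/(n\nu(C))$. Summing over the cells gives
$$
\mathbb E\|T-P_{\mathfrak p}f\|^2\le(2\sigma^2+3\|f\|_\infty^2)\,L/n .
$$
This proves the first claim. By convexity, the same bound holds for the difference between the forest and $n^{-1}\sum_tP_{\mathfrak p_t}f$. The latter average has mean $\mathbb EP_{\mathfrak p}f$ and integrated variance at most $\|f\|_\infty^2/n$. $\square$

In the two proofs below, $h$ is a small mesh size and $M$ is a large constant. For a tapered density, $\nu\{r<Mh\}\lesssim h^5$.

*Proof of Proposition 5.2.* We use Chebyshev spacing to remove the boundary bias. Let $\omega(u)=(1-\cos\pi u)/2$, and let $V_1,\dots,V_d$ be independent and uniform on $[0,1]$. Cut coordinate $j$ at the points $\omega((i+V_j)h)$, for all integers $i$ with $(i+V_j)h\in(0,1)$. This gives $O(h^{-d})$ boxes of diameter $O(h)$.

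Write $x_j=\omega(u)$ with $u\in[0,1]$. If $u\in[h,1-h]$, the interval containing $x_j$ has endpoints $\omega(u-Vh)$ and $\omega(u+(1-V)h)$, with $V$ uniform on $[0,1]$. By Taylor's theorem, its expected midpoint is $x_j+O(h^2)$. For all other $u$, the interval has length $O(h^2)$, because $\omega'(0)=\omega'(1)=0$. The expected center of the cell of $x$ is therefore $x+O(h^2)$.

If $c$ is the centroid of this cell under $\nu$, then
$$
P_{\mathfrak p}f(x)-f(x)=\nabla f(x)^T(c-x)+O(h^2).
$$
For uniform $p$, the centroid is the center, so the bias is $O(h^2)$ everywhere.

For tapered $p$ and $r(x)\ge Mh$, the density varies by a factor $1+O(h/r)$ over the cell. This moves the centroid by $O(h^2/r)$, so the bias is $O(h^2/r)$. Where $r<Mh$, the bias is $O(h)$.

In both cases $\|f-\mathbb EP_{\mathfrak p}f\|^2\lesssim h^4$, while $\|f-P_{\mathfrak p}f\|^2\lesssim h^2$. Apply Lemma C.1 with $h=n^{-1/(d+4)}$ for the forest and $h=n^{-1/(d+2)}$ for the tree. $\square$

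*Proof of Proposition 5.3.* We cut the cube into columns of width $h$, and slice each column along tangent planes of the level sets of $f$. Each tree then has error $O(h^2)$. We show that the terms of orders $h^2$ and $h^3$ both cancel in the forest.

*The partition.* Write $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$, and define the smooth function $\psi$ by $f(\psi(t,z),z)=t$. Fix a compact interval containing $f([0,1]^d)$ in its interior, and restrict $t$ to it. For $\zeta\in\mathbb R^{d-1}$, let
$$
\Psi_\zeta(t,u)=\psi(t,\zeta)+\nabla_z\psi(t,\zeta)^Tu,\qquad u\in B_h=[-h/2,h/2]^{d-1}.
$$
For small $h$ and bounded $\zeta$, the derivative $\partial_t\Psi_\zeta$ is bounded away from zero.

Take a uniformly shifted grid of mesh $h$ in $z$, and an independent uniformly shifted grid of mesh $h^2$ in $t$. For each cube $\zeta+B_h$ of the first grid and each interval $H$ of the second, form the set
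$$
\{(\Psi_\zeta(t,u),\ \zeta+u):t\in H,\ u\in B_h\}.
$$
This is the part of a column lying between two hyperplanes. For small $h$, intersecting these sets with $[0,1]^d$ gives a partition into $O(h^{-(d+1)})$ convex cells of diameter $O(h)$. It can be produced by recursive hyperplane splits.

Define
$$
q(t,\zeta,u)=f(\Psi_\zeta(t,u),\zeta+u)-t .
$$
By the definition of $\psi$, both $q$ and $\nabla_uq$ vanish at $u=0$. Hence
$$
q(t,\zeta,u)=u^TQ(t,\zeta)u+q_3(t,\zeta,u)+O(|u|^4),\qquad\partial_tq=O(|u|^2), \tag{8}
$$
where $Q$ is smooth and $q_3$ is a homogeneous cubic in $u$. In particular, $f$ varies by $O(h^2)$ on each cell. Lemma C.1 with $h=n^{-1/(d+5)}$ proves the claim for a single tree.

*The mean over a cell.* Fix $x$ with $r=r(x)\ge Mh$. Its cell $C$ stays at distance at least $r/2$ from the boundary. In the coordinates $(t,u)$, the cell is a full box $H\times B_h$, with center $(t_0,0)$ say.

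In these coordinates $\nu$ has density $p(\Psi_\zeta,\zeta+u)\,\partial_t\Psi_\zeta$. Because $p$ is tapered, this is proportional to
$$
1+\ell(u)+O(h^2/r^2),
$$
where $\ell$ is linear and $\ell(u)=O(h/r)$. By (8), on the same box,
$$
f-t_0=(t-t_0)+u^TQ(t_0,\zeta)u+q_3(t_0,\zeta,u)+O(h^4).
$$
We multiply these expansions and integrate. Terms that are odd in $u$ or in $t-t_0$ vanish, which leaves
$$
\bar f_C=t_0+\frac{h^2}{12}\operatorname{tr}Q(t_0,\zeta)+O(h^4/r^2). \tag{9}
$$

*The mean over partitions.* Let $t_*=f(x)$, and let $(\tau,u)$ now denote the coordinates of $x$ in its column. Thus $\zeta=z-u$ and $t_*=\tau+q(\tau,\zeta,u)$. The vector $u$ is uniform on $B_h$. Given $u$, the difference $t_0-\tau$ is uniform on $[-h^2/2,h^2/2]$.

Both $\tau$ and $t_0$ are within $O(h^2)$ of $t_*$. Equations (8) and (9) therefore give
$$
\mathbb E\bar f_C-f(x)=\mathbb E\Big\{\frac{h^2}{12}\operatorname{tr}Q(t_*,z-u)-q(t_*,z-u,u)\Big\}+O(h^4/r^2).
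$$
Expand both terms in $u$ about zero. Odd powers have mean zero, so each term has expectation
$$
\frac{h^2}{12}\operatorname{tr}Q(t_*,z)+O(h^4).
$$
The leading parts cancel, and the bias at $x$ is $O(h^4/r^2)$.

Where $r<Mh$, the bias is $O(h^2)$. Since $p\lesssim r^4$, we conclude that
$$
\|f-\mathbb EP_{\mathfrak p}f\|^2\lesssim h^8\int r^{-4}p\,dx+h^4\cdot h^5\lesssim h^8 .
$$
Lemma C.1 bounds the risk of the forest by $O(h^8+h^{-(d+1)}/n)$. Taking $h=n^{-1/(d+9)}$ completes the proof. $\square$
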